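\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate,bm,algorithm}
\usepackage[textwidth=14cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\q}[1]{\mathbf{#1}}
\newcommand{\W}{\mathcal{W}}

\title{An Eckart--Young Formula and Near-Optimal Algorithms\\ for Pure Quaternion Approximation at the Exact Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A color image can be stored as a pure quaternion matrix. Its truncated quaternion singular value decomposition is usually not pure, and the truncation error can be smaller than the error of every pure matrix of the same rank by an arbitrarily large factor.
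We prove a substitute for the Eckart--Young theorem which respects purity and does not increase the rank.
The idea is to multiply six blocks of the real representation by a parameter $\gamma$. The maximum over $\gamma\in[0,1]$ of the $(4r+1)$-st singular value of the resulting matrix equals, up to a factor of $13$, the spectral norm distance to the pure matrices of rank at most $r$. A direct algorithm attains this bound.
In the Frobenius norm, we show that the exact problem is NP-hard, and we give a polynomial time algorithm whose error is within a factor $O(\log^{5/2}(2r))$ of the optimum.
Both guarantees hold for every input, and they depend neither on its size nor on its singular values.
\end{abstract}

\section{Introduction}

A pixel with red, green and blue intensities $a_1,a_2,a_3$ can be written as the quaternion $a_1\q i+a_2\q j+a_3\q k$. A color image then becomes a matrix
$$
\q A=A_1\q i+A_2\q j+A_3\q k\in\HH^{m\times n},\qquad A_1,A_2,A_3\in\R^{m\times n}.
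$$
Such a matrix is called pure, because its real part is zero. Low rank models for it are used in image approximation and inpainting \cite{CN,SDN}. The best approximation of rank $r$ is obtained by truncating the quaternion singular value decomposition (QSVD) \cite{Zhang}. In general it has a real part, and so it is not an image.

Purity can change the order of magnitude of the error. For $0<\delta<1$, consider
\begin{equation}\label{ex}
\q A=\begin{pmatrix}\q i&\delta\q j\\-\delta\q k&0\end{pmatrix}
=\begin{pmatrix}1\\ \delta\q j\end{pmatrix}\begin{pmatrix}\q i&\delta\q j\end{pmatrix}
+\begin{pmatrix}0&0\\0&\delta^2\end{pmatrix}.
\end{equation}
This matrix is within $\delta^2$ of a quaternion matrix of rank one. We will see in Section \ref{sec:hard} that its distance to every pure matrix of rank one exceeds $\delta/2$.

For a pure matrix $\q A$ and $1\le r<\min\{m,n\}$, we therefore study the problem
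\begin{equation}\label{pmain}
\begin{array}{cl}
\min&\|\q A-\q X\|,\\
{\rm s.t.}&\rank(\q X)\le r,\quad \re(\q X)=0.
\end{array}
\end{equation}
Its optimal values in the spectral and Frobenius norms are denoted by $d_2(\q A,r)$ and $d_F(\q A,r)$. Requiring the rank to be exactly $r$ gives the same infima, since a deficient rank can be raised by adding arbitrarily small terms $uv^T\q i$ with real $u,v$.

Song, Ding and Ng \cite{SDN} introduced \eqref{pmain} in the Frobenius norm and applied alternating projections to it. Song and Ng \cite{SN} accelerated this iteration by means of tangent spaces. The convergence theorems in both papers assume that $\q A$ lies in an unspecified neighborhood of a suitable feasible point. For an arbitrary input one can delete the real part of the truncated QSVD, but the rank may then grow to $4r$ \cite{SDN}. We know of no earlier formula for either distance, and of no efficient method with a guaranteed approximation ratio at rank $r$ for all inputs.

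\subsection{The Contribution}

Structured nearness problems seldom have explicit solutions, see the survey \cite{NP}. A well-known exception is the formula of Qiu, Bernhardsson, Rantzer, Davison, Young and Doyle \cite{Qiu} for the real stability radius, which was extended to arbitrary rank drops in \cite{BRQ}. There the smallest real perturbation is found by optimizing one singular value of a scaled real matrix over a scalar parameter. Scalings that preserve a structure also underlie Doyle's bound for the structured singular value \cite{Doyle}.

We show that purity admits a scaling of this kind. Define
\begin{equation}\label{phi}
\Phi_\gamma(\q A)=\begin{pmatrix}
0&-A_1&-A_2&-A_3\\
A_1&0&-\gamma A_3&\gamma A_2\\
A_2&\gamma A_3&0&-\gamma A_1\\
A_3&-\gamma A_2&\gamma A_1&0
\end{pmatrix},\qquad
\tau_r(\q A)=\max_{0\le\gamma\le1}\sigma_{4r+1}\big(\Phi_\gamma(\q A)\big),
\end{equation}
where $\sigma_j$ denotes the $j$-th largest singular value. The choice $\gamma=1$ gives the unconstrained error $\sigma_{r+1}(\q A)$. Our results are the following.
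\begin{enumerate}[(1)]
\item For all $m,n,r$ and every pure $\q A$,
$$\tau_r(\q A)\le d_2(\q A,r)\le13\,\tau_r(\q A),$$
and a feasible matrix with error at most $13\,\tau_r(\q A)$ can be constructed directly (Theorem \ref{th:spec}).
\item In the Frobenius norm, a feasible matrix with error $O(\log^{5/2}(2r))\,d_F(\q A,r)$ can be computed in polynomial time. A simpler method has ratio $O(\sqrt{\log(2\kappa)})$, where $1/\kappa$ is the relative error of the truncated QSVD (Theorem \ref{th:frob}).
\item The exact computation of $d_F(\q A,r)$ is NP-hard (Theorem \ref{th:hard}).
\end{enumerate}
Our running times refer to real arithmetic, with eigenvalue and singular value decompositions counted as exact operations of polynomial cost. Rounding errors are not analyzed.

Section \ref{sec:pre} collects facts on the matrices $\Phi_\gamma$ and on pairs of quadratic forms. Sections \ref{sec:spec} and \ref{sec:frob} treat the spectral and the Frobenius norm. Section \ref{sec:hard} returns to \eqref{ex} and gives the hardness result, and Section \ref{sec:con} says what remains open.

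\section{Mathematical Preliminaries}\label{sec:pre}

\subsection{Quaternion Matrices and Scaled Real Representations}

We use the rules $\q i^2=\q j^2=\q k^2=\q{ijk}=-1$, and refer to \cite{Zhang} for the rank and the QSVD of a quaternion matrix. Quaternion vectors and matrices are printed in boldface. For $\q x=x_0+x_1\q i+x_2\q j+x_3\q k\in\HH^n$ we write $\re\q x=x_0$ and $\im\q x=\q x-x_0$. We identify $\q x$ with $(x_0,x_1,x_2,x_3)\in\R^{4n}$ and denote its Euclidean norm by $|\q x|$. Unless stated otherwise, subspaces, dimensions, orthogonality and quadratic forms refer to this \emph{real} structure.

For pure $\q A$, the matrix $\Phi_1(\q A)$ represents the map $\q x\mapsto\q A\q x$. Its singular values are those of $\q A$, each repeated four times. We also use the quadratic forms
\begin{equation}\label{fg}
f_t(\q x)=t|\re\q x|^2+|\im\q x|^2,\qquad
g_t^{\q A}(\q x)=|\re(\q A\q x)|^2+t|\im(\q A\q x)|^2 .
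\end{equation}

\begin{lemma}\label{le:phi}
Let $\q A$ be pure and $0\le\gamma\le\gamma'\le1$. Write $\Phi_\gamma=\Phi_\gamma(\q A)$.
\begin{enumerate}[(1)]
\item $\rank\Phi_\gamma\le4\rank\q A$, $\|\Phi_\gamma\|_2\le\|\q A\|_2$ and $\|\Phi_{\gamma'}-\Phi_{\gamma}\|_2\le(\gamma'-\gamma)\|\q A\|_2$.
\item If $\gamma>0$, then $\sigma_j(\Phi_\gamma)\le(\gamma'/\gamma)\,\sigma_j(\Phi_{\gamma'})$ for all $j$.
\item If $t=\gamma^2>0$, then the eigenvalues of $g_t^{\q A}$ relative to $f_t$ are those of $\Phi_\gamma^T\Phi_\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The upper left block in \eqref{phi} is zero. Hence, for every real $\gamma\ne0$,
$$
\Phi_\gamma=\diag(I_m,\gamma I_{3m})\,\Phi_1\,\diag(\gamma^{-1}I_n,I_{3n}).
$$
This gives (2), (3) and the rank bound, which extends to $\gamma=0$ by continuity. It also shows that $\|\Phi_{-1}\|_2=\|\Phi_1\|_2$. The norm bounds now follow from $\Phi_\gamma=\frac{1+\gamma}2\Phi_1+\frac{1-\gamma}2\Phi_{-1}$.
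\end{proof}

The next lemma turns real-linear maps into quaternion matrices.

\begin{lemma}\label{le:ext}
Let $R:\R^n\to\HH^p$ and $L:\HH^p\to\R^m$ be real-linear. There are unique matrices $\q R\in\HH^{p\times n}$ and $\q L\in\HH^{m\times p}$ with $\q Rx=R(x)$ for $x\in\R^n$ and $\re(\q L\q y)=L(\q y)$ for $\q y\in\HH^p$. They satisfy $\|\q R\|_2\le2\|R\|_2$ and $\|\q L\|_2\le2\|L\|_2$.
\end{lemma}

\begin{proof}
The columns of $\q R$ are the images of the coordinate vectors, and
$$|\q R\q x|\le\sum_{a=0}^3|R(x_a)|\le2\|R\|_2|\q x|.$$
Applying this to the adjoint map $L^T:\R^m\to\HH^p$ gives $\q L^*$.
\end{proof}

\subsection{Pairs of Quadratic Forms}

A subspace is called positive for a quadratic form $Q$ if $Q$ is positive definite on it. Let $n_+(Q)$ be the number of positive eigenvalues of $Q$. Every positive subspace is contained in a positive subspace of dimension $n_+(Q)$, and none has larger dimension.

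For $k=1$ the following result is a form of Yuan's lemma \cite{Yuan}. For general $k$ it is a real, one-sided counterpart of the theorem of Li and Sze \cite{LS} on higher rank numerical ranges. The proof in the Appendix follows their method of splitting the pencil and pairing its eigenvalues.

\begin{lemma}\label{le:two}
Let $Q_0,Q_1$ be real symmetric matrices and $Q_t=(1-t)Q_0+tQ_1$. Suppose that the $k$-th largest eigenvalue of $Q_t$ is at least $\eta>0$ for all $t\in[0,1]$. Then some $k$-dimensional subspace is positive for both $Q_0$ and $Q_1$. It can be obtained from one generalized eigenvalue decomposition, after a generic perturbation of norm less than $\eta$.
\end{lemma}

\section{Approximation in the Spectral Norm}\label{sec:spec}

The construction has two steps. We first find a real subspace which behaves like the kernel of a good approximation. It need not be closed under multiplication by quaternions. The second step restores the quaternion structure without changing the rank.

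\begin{lemma}\label{le:ker}
Let $\q A\in\HH^{m\times n}$ be pure and $\epsilon>\tau_r(\q A)$. Suppose that $\epsilon^2$ is not an eigenvalue of $\re(\q A^*\q A)$. Then there is a subspace $K\subset\HH^n$ of dimension $4(n-r)$ such that
\begin{equation}\label{K}
|\q A\q z|\le\epsilon|\q z|\quad\text{and}\quad|\re(\q A\q z)|\le\epsilon|\im\q z|\qquad\text{for all }\q z\in K.
\end{equation}
\end{lemma}

\begin{proof}
Set $k=4(n-r)$, $\eta=(\epsilon^2-\tau_r(\q A)^2)/2$ and $Q_t=\epsilon^2f_t-g_t^{\q A}=(1-t)Q_0+tQ_1$. Condition \eqref{K} says that $Q_1$ and $Q_0$ are nonnegative on $K$. Lemma \ref{le:phi}(3) and $f_0\le f_t$ give
$$n_+(Q_t-\eta f_0)\ge n_+(Q_t-\eta f_t)\ge k\qquad(0<t\le1).$$

As $\q A$ is pure, $\R^n$ lies in the kernels of $Q_0$ and $f_0$. By the assumption on $\epsilon$, the form $Q_1$ is nondegenerate on $\R^n$. Let $E$ be the $Q_1$-orthogonal complement of $\R^n$. Then $\HH^n=\R^n\oplus E$, and this decomposition is orthogonal for $f_0$ and for every $Q_t$.

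Choose a maximal $Q_1$-positive subspace $K_0\subset\R^n$, of dimension $k_0$. If $k_0\ge k$, take $K\subset K_0$. Otherwise, note that $Q_t-\eta f_0=tQ_1$ on $\R^n$ and that $f_0$ is positive definite on $E$. Hence the $(k-k_0)$-th largest eigenvalue of $Q_t|_E$ relative to $f_0$ is at least $\eta$ for $0<t\le1$, and by continuity also for $t=0$. Lemma \ref{le:two} gives a subspace $K_1\subset E$ of dimension $k-k_0$ which is positive for $Q_0$ and $Q_1$. Take $K=K_0\oplus K_1$.
\end{proof}

\begin{lemma}\label{le:quat}
Let $\q A$ be pure, and let a subspace $K$ of dimension $4(n-r)$ satisfy \eqref{K} with $\epsilon>0$. Then one can construct a pure matrix $\q X$ with
$$\rank\q X\le r,\qquad\|\q A-\q X\|_2\le(\sqrt{10}+4\sqrt6)\,\epsilon.$$
\end{lemma}

\begin{proof}
By scaling we may take $\epsilon=1$. Split the QSVD as $\q A=\q U\Sigma\q V^*+\q A'$, where the diagonal matrix $\Sigma$ contains the $s\ge0$ singular values greater than $\sqrt2$. Then
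$$\|\q A'\|_2\le\sqrt2,\qquad\q A'\q V=0,\qquad\q U^*\q A'=0.$$
By \eqref{K}, the subspace $F=\q V\HH^s$ meets $K$ only at zero. Thus $s\le r$, and $(K\oplus F)^\perp$ has dimension $4(r-s)$. Fix a real-linear isometry $\iota$ from $\HH^{r-s}$ onto $(K\oplus F)^\perp$.

Every $x\in\R^n$ has a unique decomposition
$$
x=\q z+\q V\q w+\iota(\q y),\qquad\q z\in K,\quad\q w\in\HH^s,\quad\q y\in\HH^{r-s}.
$$
Write $\q z=\q V\q a+\q z'$ with $\q z'\perp F$. All these vectors are real-linear functions of $x$. The vectors $\q V(\q a+\q w)$, $\q z'$ and $\iota(\q y)$ are mutually orthogonal, and $\q V^*$ vanishes on $F^\perp$. Therefore
$$
\q V^*x=\q a+\q w,\qquad|x|^2=|\q V^*x|^2+|\q z'|^2+|\q y|^2.
$$
The first inequality in \eqref{K} gives
$$2|\q a|^2\le|\Sigma\q a|^2\le|\q A\q z|^2\le|\q a|^2+|\q z'|^2.$$
Hence $|\q a|\le|\q z'|$ and $|\Sigma\q a|^2\le2|\q z'|^2$. Since $|\q w|^2\le2|\q V^*x|^2+2|\q a|^2$, we obtain
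$$
|\Sigma\q a|^2\le2|x|^2,\qquad|\q w|^2+2|\q y|^2\le2|x|^2.
$$
By Lemma \ref{le:ext}, there are $\q S\in\HH^{s\times n}$ and $\q R\in\HH^{r\times n}$ such that
$$
\q Sx=\Sigma\q a,\qquad\q Rx=\begin{pmatrix}\q w\\\sqrt2\,\q y\end{pmatrix}\quad(x\in\R^n),\qquad\|\q S\|_2,\ \|\q R\|_2\le2\sqrt2.
$$

We now build the left factor. By the second inequality in \eqref{K}, the rule $\im\q z\mapsto\re(\q A\q z)$ defines a contraction on $\im K$. Extend it by zero on $(\im K)^\perp$ to a contraction $c:\HH^n\to\R^m$. The map $\q v\mapsto\re(\q A\q v)-c(\q v)$ vanishes on $K$ and on $\R^n$, and hence at $x-\q z=\q V\q w+\iota(\q y)$. This says that
\begin{equation}\label{pure}
\re(\q U\Sigma\q w)+L(\q Rx)=0\qquad(x\in\R^n),
\end{equation}
where $L:\HH^s\times\HH^{r-s}\to\R^m$ is defined by
$$
L(\q u,\q v)=\tfrac1{\sqrt2}\re\big(\q A'\iota(\q v)\big)-c\big(\q V\q u+\tfrac1{\sqrt2}\iota(\q v)\big).
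$$
By the Cauchy--Schwarz inequality,
$$
|L(\q u,\q v)|\le|\q v|+\big(|\q u|^2+\tfrac12|\q v|^2\big)^{1/2}\le\sqrt3\,\big(|\q u|^2+|\q v|^2\big)^{1/2}.
$$
Let $\q L\in\HH^{m\times r}$ be the matrix associated with $L$ in Lemma \ref{le:ext}, so that $\|\q L\|_2\le2\sqrt3$. Set
\begin{equation}\label{X}
\q X=\big([\q U\Sigma,\ 0]+\q L\big)\q R .
\end{equation}
Its rank is at most $r$. By \eqref{pure}, $\re(\q Xx)=0$ for all real $x$, so $\q X$ is pure.

Finally, the matrices $[\q U\Sigma,\ 0]\q R$ and $\q U\Sigma\q V^*-\q U\q S$ agree on $\R^n$, and so they are equal. Thus $\q A-\q X=\q A'+\q U\q S-\q L\q R$. The first two terms have orthogonal ranges, which gives
$$\|\q A-\q X\|_2\le\sqrt{2+8}+2\sqrt3\cdot2\sqrt2=\sqrt{10}+4\sqrt6 .$$
\end{proof}

If $\rank\q A\le r$, then $\q A$ itself solves \eqref{pmain}. Otherwise we use Algorithm \ref{alg1}.

\begin{algorithm}[!h]
\caption{Pure quaternion approximation in the spectral norm}\label{alg1}
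\textbf{Input:} A pure matrix $\q A$ and an integer $1\le r<\rank\q A$.\\
1: Evaluate $\sigma_{4r+1}(\Phi_\gamma(\q A))$ at $\gamma=1.001^{-j}$, $j=0,1,\dots$, ending with the first $\gamma\le\sigma_{r+1}(\q A)/(1000\,\sigma_1(\q A))$. Let $\tilde\tau$ be the largest value found.\\
2: Choose $\epsilon\in(1.002\,\tilde\tau,1.003\,\tilde\tau)$ so that $\epsilon^2$ is not an eigenvalue of $\re(\q A^*\q A)$.\\
3: Compute $K$ by Lemma \ref{le:ker}.\\
\textbf{Output:} The matrix $\q X$ in \eqref{X}.
\end{algorithm}

We can now prove the first main theorem.

\begin{theorem}\label{th:spec}
For every pure $\q A\in\HH^{m\times n}$ and $1\le r<\min\{m,n\}$,
$$
\tau_r(\q A)\le d_2(\q A,r)\le13\,\tau_r(\q A).
$$
If $\rank\q A>r$, Algorithm \ref{alg1} returns a pure matrix of rank at most $r$ with error at most $13\,\tau_r(\q A)$. It uses $O(\log(2\sigma_1(\q A)/\sigma_{r+1}(\q A)))$ matrix decompositions of order $O(m+n)$.
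\end{theorem}

\begin{proof}
Let $\q X$ be feasible for \eqref{pmain}. By Lemma \ref{le:phi}(1), $\rank\Phi_\gamma(\q X)\le4r$, and so
$$\sigma_{4r+1}(\Phi_\gamma(\q A))\le\|\Phi_\gamma(\q A-\q X)\|_2\le\|\q A-\q X\|_2.$$
This is the lower bound. For the upper bound we may assume $\rank\q A>r$. We have $\sigma_{r+1}(\q A)\le\tilde\tau\le\tau_r(\q A)$. Apply Lemma \ref{le:phi}(2) between the grid points and Lemma \ref{le:phi}(1) below the last one. This gives $\tau_r(\q A)\le1.001\,\tilde\tau<\epsilon$. Lemmas \ref{le:ker} and \ref{le:quat} now apply, and $1.003(\sqrt{10}+4\sqrt6)<13$.
\end{proof}

\section{Approximation in the Frobenius Norm}\label{sec:frob}

Multiplication by an invertible real matrix preserves both purity and rank. We can therefore apply Section \ref{sec:spec} after weighting the rows. The Frobenius error is then controlled by the trace of the weight, and the task is to find a weight of small trace.

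\subsection{Reduction to the Choice of a Weight}\label{ss:weight}

Assume $\rank\q A>r$. Let $\q A_r$ be a rank-$r$ truncated QSVD of $\q A$, and set
$$d=d_F(\q A,r),\qquad\kappa=\|\q A\|_F/\|\q A-\q A_r\|_F\ge1.$$
Then $\|\q A-\im\q A_r\|_F\le\|\q A-\q A_r\|_F\le d$.

The columns of the three real components of $\im\q A_r$ span a space of dimension $p\le4r$, because they lie in the span of the real components of $r$ singular vectors. Likewise, their rows span a space of dimension $q\le4r$. Taking real orthonormal bases $O_1,O_2$ of these spaces, we write
$$\im\q A_r=O_1\q BO_2^T,\qquad\q B\in\HH^{p\times q}\text{ pure},\qquad\re(\q B\q B^*)\succ0 .$$
If $\rank\q B\le r$, then $\im\q A_r$ is already optimal, so we assume $\rank\q B>r$. If $\q X_*$ solves \eqref{pmain}, then $\q Y_*=O_1^T\q X_*O_2$ is pure and has rank at most $r$. Moreover,
\begin{equation}\label{delta}
\bm\Delta:=\q B-\q Y_*=O_1^T(\im\q A_r-\q X_*)O_2\quad\text{satisfies}\quad\|\bm\Delta\|_F\le2d .
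\end{equation}
Set
$$\Gamma=\{2^{-j}:0\le j\le\lceil\log_2(2\kappa)\rceil\},\qquad\Lambda_0=\kappa^{-2}\re(\q B\q B^*).$$
Since $\|\q B\|_F\le\|\q A\|_F$, we have $\tr\Lambda_0\le d^2$.

\begin{definition}
A real symmetric matrix $\Lambda\succeq\Lambda_0$ is called admissible if
$$\sigma_{4r+1}\big(\Phi_\gamma(\Lambda^{-1/2}\q B)\big)\le1\qquad\text{for all }\gamma\in\Gamma.$$
\end{definition}

\begin{lemma}\label{le:adm}
From an admissible $\Lambda$ one can construct a pure matrix $\q X$ of rank at most $r$ with $\|\q A-\q X\|_F\le d+26\sqrt{\tr\Lambda}$.
\end{lemma}

\begin{proof}
Let $\q C=\Lambda^{-1/2}\q B$. As $\re(\q C\q C^*)\preceq\kappa^2I$, the map $\q x\mapsto\re(\q C\q x)$ has norm at most $\kappa$. Lemma \ref{le:ext} gives $\|\q C\|_2\le2\kappa$. Using Lemma \ref{le:phi}(2) between the points of $\Gamma$ and Lemma \ref{le:phi}(1) below them, we get $\tau_r(\q C)\le2$. Lemmas \ref{le:ker} and \ref{le:quat}, with a suitable $\epsilon\in(2.004,2.006)$, give a pure $\q Y$ of rank at most $r$ with $\|\q C-\q Y\|_2\le26$. Then
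$$\|\q B-\Lambda^{1/2}\q Y\|_F\le\|\Lambda^{1/2}\|_F\,\|\q C-\q Y\|_2\le26\sqrt{\tr\Lambda}.$$
Take $\q X=O_1\Lambda^{1/2}\q YO_2^T$.
\end{proof}

For a real matrix or vector $D$ with four block rows $D_0,\dots,D_3$ of height $p$, define $\W(D)=\sum_aD_aD_a^T$. Then $\tr\W(D)=\|D\|_F^2$. The inequality $|\sum_aD_a^Ty_a|^2\le4\sum_a|D_a^Ty_a|^2$ shows that
\begin{equation}\label{pinch}
DD^T\preceq4\,I_4\otimes\W(D).
\end{equation}
From \eqref{phi} we also see that $\Phi_\gamma(G\q B)=(I_4\otimes G)\Phi_\gamma(\q B)$ for real $G$, and that
\begin{equation}\label{Wphi}
\W(\Phi_\gamma(\bm\Delta))=(2+2\gamma^2)\re(\bm\Delta\bm\Delta^*).
\end{equation}

\begin{lemma}\label{le:simple}
Let $D_\gamma$ be the difference between $\Phi_\gamma(\q B)$ and its truncated singular value decomposition with $4r$ terms. Then $\Lambda_1=\Lambda_0+4\sum_{\gamma\in\Gamma}\W(D_\gamma)$ is admissible, and $\tr\Lambda_1\le(1+64|\Gamma|)\,d^2$.
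\end{lemma}

\begin{proof}
By \eqref{pinch}, $\|(I_4\otimes\Lambda_1^{-1/2})D_\gamma\|_2\le1$, which gives admissibility. Since $\rank\Phi_\gamma(\q Y_*)\le4r$, equations \eqref{delta} and \eqref{Wphi} give $\|D_\gamma\|_F^2\le\|\Phi_\gamma(\bm\Delta)\|_F^2\le16d^2$.
\end{proof}

\subsection{A Semidefinite Relaxation and Its Rounding}

The weight $\Lambda_1$ pays separately for each $\gamma\in\Gamma$. To remove the dependence on $\kappa$, we look for one weight that serves all of them. Put $N=4q$ and $k=4(q-r)$, and consider the semidefinite program
\begin{equation}\label{sdp}
\begin{array}{cl}
\min&\tr\Lambda,\\
{\rm s.t.}&\Lambda\succeq\Lambda_0,\quad0\preceq P_\gamma\preceq I_N,\quad\tr P_\gamma\ge k,\\
&\Phi_\gamma(\q B)P_\gamma\Phi_\gamma(\q B)^T\preceq I_4\otimes\Lambda\qquad(\gamma\in\Gamma).
\end{array}
\end{equation}
The constraints on $P_\gamma$ alone are the usual convex relaxation of an orthogonal projection \cite{OW}.

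\begin{lemma}\label{le:sdp}
The optimal value of \eqref{sdp} is at most $65d^2$. If $\Lambda$ is feasible, $\q C=\Lambda^{-1/2}\q B$, $\gamma\in\Gamma$ and $t=\gamma^2$, then the eigenvalues $\mu_1,\dots,\mu_N$ of $g_t^{\q C}$ relative to $f_t$ satisfy, with $1/0=\infty$,
\begin{equation}\label{soft}
\sum_{i=1}^N\min\{1,1/\mu_i\}\ge k .
\end{equation}
\end{lemma}

\begin{proof}
Let $P_\gamma$ be the orthogonal projection onto $\ker\Phi_\gamma(\q Y_*)$. Then $\tr P_\gamma\ge k$ and $\Phi_\gamma(\q B)P_\gamma=\Phi_\gamma(\bm\Delta)P_\gamma$. By \eqref{pinch} and \eqref{Wphi}, the weight $\Lambda_0+16\re(\bm\Delta\bm\Delta^*)$ is feasible. Its trace is at most $65d^2$.

For the second claim, let $\Psi=\Phi_\gamma(\q C)$. By Lemma \ref{le:phi}(3), $\Psi^T\Psi$ has orthonormal eigenvectors $v_i$ with eigenvalues $\mu_i$. The constraints $P_\gamma\preceq I$ and $\Psi P_\gamma\Psi^T\preceq I$ give $v_i^TP_\gamma v_i\le\min\{1,1/\mu_i\}$. Now sum over $i$.
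\end{proof}

Admissibility requires $k$ of the $\mu_i$ to be at most one, while \eqref{soft} gives only a fractional count. The next lemma closes this gap at a cost that does not depend on $|\Gamma|$.

\begin{lemma}\label{le:round}
From a feasible weight $\Lambda$ of \eqref{sdp} one can compute, in time polynomial in $r$ and $|\Gamma|$, an admissible $\Lambda_2$ with $\tr\Lambda_2\le C\log^5(N)\tr\Lambda$. Here $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $\q C=\Lambda^{-1/2}\q B$, $g_t=g_t^{\q C}$ and $T=\{\gamma^2:\gamma\in\Gamma\}$. We construct a real matrix $Z\succeq I$ such that, for each $t\in T$, the form $\tilde g_t=g_t^{Z^{-1/2}\q C}$ satisfies
\begin{equation}\label{goal}
\tilde g_t\le f_t\quad\text{on a subspace of dimension }k.
\end{equation}
Then $\Lambda_2=\Lambda^{1/2}Z\Lambda^{1/2}\succeq\Lambda_0$ is admissible. This follows from Lemma \ref{le:phi}(3), because $\Lambda_2^{-1/2}$ and $Z^{-1/2}\Lambda^{-1/2}$ differ by an orthogonal left factor. The trace of $\Lambda_2$ is $\tr(\Lambda Z)$.

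Put $\ell=\lceil\log_2N\rceil+2\ge4$ and $\theta=1/(20\ell)$. Let $M_0$ be the least power of two with $M_0\ge800\ell^2$, so that $M_0\ge160/\theta$. A \emph{level} is a power of two $M$ with $M_0<M<8N$. There are at most $\ell$ levels.

A \emph{block} of depth $b$, where $0\le b\le\lceil\log_2N\rceil$, is a nonempty set of the form $\{1,\dots,N\}\cap(j2^b,(j+1)2^b]$ with an integer $j$. Blocks of equal depth are disjoint, and there are at most $\ell$ depths. As in the proof of the Rademacher--Menshov inequality, we use that every initial or final segment of $\{1,\dots,N\}$ is a disjoint union of at most $\ell$ blocks.

\medskip\noindent\emph{Step 1: construction of $Z$.}
Fix a level $M$. Consider the sum and the parallel sum \cite{AD} of $f_t$ and $g_t/M$,
$$
h_t=f_t+g_t/M,\qquad s_t(\q v)=\min_{\q z\in\HH^q}\{f_t(\q v+\q z)+g_t(\q z)/M\}.
$$
Both are positive semidefinite quadratic forms. By \eqref{fg}, $s_t$ is nondecreasing in $t$ and $s_t/t$ is nonincreasing. Moreover $h_t=\alpha+t\beta$, where
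$$
\alpha(\q v)=|\im\q v|^2+|\re(\q C\q v)|^2/M,\qquad\beta(\q v)=|\re\q v|^2+|\im(\q C\q v)|^2/M .
$$
Since $\alpha+\beta$ is positive definite, some basis $\q e_1,\dots,\q e_N$ diagonalizes both $\alpha$ and $\beta$. Let $\alpha_i,\beta_i$ be the diagonal entries, and order the basis so that $\alpha_i/\beta_i\in[0,\infty]$ is nondecreasing. For a block $J$, let $E_J$ be the span of the $\q e_i$ with $i\in J$.

Call $J$ \emph{low} at $t$ if $\alpha_i\le t\beta_i$ for all $i\in J$, and \emph{high} at $t$ if $\alpha_i>t\beta_i$ for all $i\in J$. We treat each block once for each of these two types. Let $T_J$ be the set of $t\in T$ at which $J$ has the given type, and skip the case $T_J=\emptyset$. Define
$$
w_t=t\beta,\quad t_J=\min T_J\quad\text{(low)},\qquad\qquad w_t=\alpha,\quad t_J=\max T_J\quad\text{(high)}.
$$
In both cases
\begin{equation}\label{wh}
w_t\le h_t\le2w_t\quad\text{on }E_J\qquad(t\in T_J).
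\end{equation}

By the two monotonicity properties of $s_t$, a subspace which is positive for $s_t-2\theta w_t$ remains positive when $t$ moves toward $t_J$. By successive extension, we can thus choose nested maximal positive subspaces of $E_J$, one for each $t\in T_J$. The Gram--Schmidt process gives an $h_{t_J}$-orthonormal basis $\q v_1,\q v_2,\dots$ of $E_J$ with the following property: for every $t\in T_J$, the first $n_+((s_t-2\theta w_t)|_{E_J})$ vectors span a positive subspace for $s_t-2\theta w_t$. Put
$$y_j=\big(\re(\q C\q v_j),\ \sqrt{t_J}\,\im(\q C\q v_j)\big)\in\R^{4p}.$$
Starting from $\q v_1$, cut this basis into consecutive groups of $\lfloor M/(8\ell^2)\rfloor$ vectors. From each complete group, select a vector for which $\tr(\Lambda\W(y_j))$ is smallest. Define
$$
Z=M_0I+\frac{128}\theta\sum\W(y_j),
$$
where the sum runs over the selected vectors of all levels, types and blocks.

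\medskip\noindent\emph{Step 2: the trace.}
Fix a level, a type and a depth. We claim that the sum of $\W(y_j)$ over \emph{all} basis vectors of these blocks is at most $4MI$.

The contribution of a block does not depend on its $h_{t_J}$-orthonormal basis, so we may compute it with the vectors $\q e_i/\sqrt{\alpha_i+t_J\beta_i}$. Let $\q v$ be a combination of these vectors, over all the blocks in question, with real coefficient vector $\xi$. The blocks are disjoint and $\alpha$ is diagonal, so
$$|\re(\q C\q v)|^2\le M\alpha(\q v)\le M|\xi|^2.$$
Hence the matrix whose columns are the first block components of the $y_j$ has squared norm at most $M$. For each of the other three components, argue in the same way with the vectors $\sqrt{t_J}\,\q e_i/\sqrt{\alpha_i+t_J\beta_i}$ and the inequality $|\im(\q C\q v)|^2\le M\beta(\q v)\le M|\xi|^2$. This proves the claim.

Each complete group has at least $M/(16\ell^2)$ members. The selected vectors therefore contribute at most $64\ell^2\tr\Lambda$ to $\sum\tr(\Lambda\W(y_j))$. There are at most $2\ell^2$ choices of level, type and depth, and so
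$$
\tr(\Lambda Z)\le\Big(M_0+\frac{128}\theta\cdot2\ell^2\cdot64\ell^2\Big)\tr\Lambda=O(\ell^5)\tr\Lambda .
$$

\medskip\noindent\emph{Step 3: finding the missing directions.}
Fix $t\in T$, with eigenvalues $\mu_i$ as in \eqref{soft}. If at least $k$ of them are at most $M_0$, then \eqref{goal} follows from $\tilde g_t\le g_t/M_0$. Suppose that this is not the case. Let $H$ be spanned by the eigenvectors with $\mu_i\le4$, and let $\nu=k-\dim H\ge1$.

By \eqref{soft}, $\sum_{\mu_i>4}1/\mu_i\ge\nu$. Fewer than $\nu$ eigenvalues lie in $(4,M_0]$, and they contribute at most $\nu/4$ to this sum. Those above $4N$ contribute at most $1/4$. The remaining ones lie in the intervals $(M/2,M]$, where $M$ is a level, and they contribute at least $\nu/2$. Hence, for some level $M$, the eigenvectors with $M/2<\mu_i\le M$ span a subspace $G$ with
$$\dim G\ge M\nu/(4\ell).$$

We use the objects of Step 1 for this level. In an $f_t$-orthonormal eigenbasis, $s_t$ and $h_t$ are diagonal, with entries $x/(1+x)$ and $1+x$ for $x=\mu_i/M$. Since $x/(1+x)^2\ge2/9$ on $[1/2,1]$, we have $s_t\ge\frac29h_t$ on $G$.

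The indices with $\alpha_i\le t\beta_i$ form an initial segment. Thus $\{1,\dots,N\}$ is a disjoint union of at most $2\ell$ blocks, each of which is low or high at $t$. Decompose a nonzero $\q v\in G$ accordingly, as $\q v=\sum_J\q v_J$ with $\q v_J\in E_J$. By the Cauchy--Schwarz inequality and \eqref{wh},
$$
\sum_Js_t(\q v_J)\ge\frac{s_t(\q v)}{2\ell}\ge\frac{h_t(\q v)}{9\ell}>2\theta\sum_Jh_t(\q v_J)\ge2\theta\sum_Jw_t(\q v_J),
$$
where $w_t$ is taken according to the type of $J$. So $G$ is positive for the direct sum of the forms $(s_t-2\theta w_t)|_{E_J}$. One of these forms therefore has at least $M\nu/(8\ell^2)$ positive eigenvalues.

For that block $J$, the first $\nu$ groups are complete and span a positive subspace. Let $U$ be the span of their $\nu$ selected vectors. For $\q u\in U$ we have
\begin{equation}\label{U}
s_t(\q u)\ge\theta h_t(\q u),\qquad\tilde g_t(\q u)\le\frac\theta{16}h_t(\q u).
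\end{equation}
The first inequality follows from positivity and \eqref{wh}. For the second, write $\q u=\sum\xi_j\q v_j$, and let $D$ have the corresponding columns $y_j$. By \eqref{pinch} and the definition of $Z$, $DD^T\preceq\frac\theta{32}I_4\otimes Z$. Hence
$$
\tilde g_{t_J}(\q u)=|(I_4\otimes Z^{-1/2})D\xi|^2\le\frac\theta{32}|\xi|^2=\frac\theta{32}h_{t_J}(\q u)\le\frac\theta{16}w_{t_J}(\q u).
$$
For a low block we have $t\ge t_J$ and $\tilde g_t\le(t/t_J)\tilde g_{t_J}$. For a high block we have $t\le t_J$ and $\tilde g_t\le\tilde g_{t_J}$. In both cases $\tilde g_t(\q u)\le\frac\theta{16}w_t(\q u)$, and \eqref{U} follows.

\medskip\noindent\emph{Step 4: proof of \eqref{goal}.}
Let $\q x=\q u+\q z$ with $\q u\in U$ and $\q z\in H$. By \eqref{U} and the definition of $s_t$,
$$
\theta h_t(\q u)\le s_t(\q u)\le f_t(\q x)+\frac4Mf_t(\q z).
$$
We also have $f_t(\q z)\le2f_t(\q x)+2h_t(\q u)$. Since $8/M\le\theta/2$, these inequalities give
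$$h_t(\q u)\le\frac4\theta f_t(\q x),\qquad f_t(\q z)\le\frac{10}\theta f_t(\q x).$$
In particular $\q x=0$ forces $\q u=\q z=0$, so $U+H$ has dimension $k$. Finally,
$$
\tilde g_t(\q x)\le2\tilde g_t(\q u)+2\tilde g_t(\q z)\le\frac\theta8h_t(\q u)+\frac8{M_0}f_t(\q z)\le\Big(\frac12+\frac{80}{M_0\theta}\Big)f_t(\q x)\le f_t(\q x).
$$
This proves \eqref{goal}.
\end{proof}

The whole procedure is given in Algorithm \ref{alg2}.

\begin{algorithm}[!h]
\caption{Pure quaternion approximation in the Frobenius norm}\label{alg2}
\textbf{Input:} A pure matrix $\q A$ and an integer $1\le r<\rank\q A$.\\
1: Compute $\q A_r$, $\q B$, $\Gamma$ and $\Lambda_0$ as in Subsection \ref{ss:weight}. If $\rank\q B\le r$, return $\im\q A_r$.\\
2: Compute $\Lambda_1$ by Lemma \ref{le:simple}.\\
3: Find a feasible point of \eqref{sdp} whose value is at most twice the optimum, and round it to $\Lambda_2$ by Lemma \ref{le:round}.\\
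\textbf{Output:} The matrix $\q X$ of Lemma \ref{le:adm}, for whichever of $\Lambda_1,\Lambda_2$ has the smaller trace.
\end{algorithm}

\begin{theorem}\label{th:frob}
There is an absolute constant $C$ such that, for every pure $\q A\in\HH^{m\times n}$ and $1\le r<\rank\q A$, Algorithm \ref{alg2} returns a pure matrix $\q X$ of rank at most $r$ with
$$
\|\q A-\q X\|_F\le C\min\Big\{\log^{5/2}(2r),\ \sqrt{\log(2\kappa)}\Big\}\,d_F(\q A,r).
$$
The running time is polynomial in $m$, $n$ and $\log(2\kappa)$. The bound $C\sqrt{\log(2\kappa)}\,d_F(\q A,r)$ also holds when Step 3 of the algorithm is omitted.
\end{theorem}

\begin{proof}
We have $|\Gamma|=O(\log(2\kappa))$ and $N\le16r$, so the error bounds follow from Lemmas \ref{le:adm}--\ref{le:round}. For the running time, scale $\q B$ so that $\|\q B\|_F=1$. The optimal value of \eqref{sdp} is then at least $\tr\Lambda_0=\kappa^{-2}$. The point $\Lambda=2I$, $P_\gamma=(1-\frac r{2q})I$ satisfies every constraint with a margin of at least $1/8$. Hence the ellipsoid method \cite{GLS} finds the point required in Step 3 in time polynomial in $r$ and $\log(2\kappa)$. The other steps use polynomially many matrix decompositions.
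\end{proof}

\section{An Example and the Hardness of Exact Solutions}\label{sec:hard}

For the matrix \eqref{ex}, signed permutations of the rows and columns turn $\Phi_\gamma(\q A)$ into
$$
\begin{pmatrix}1&\delta\\\gamma\delta&0\end{pmatrix}\oplus
\begin{pmatrix}1&\gamma\delta\\\delta&0\end{pmatrix}\oplus
\begin{pmatrix}\gamma&\gamma\delta\\\gamma\delta&0\end{pmatrix}\oplus
\begin{pmatrix}\gamma&\delta\\\delta&0\end{pmatrix}.
$$
The fifth singular value is zero at $\gamma=0$, and it is at most $\delta^2$ at $\gamma=1$. At $\gamma=\delta$, each of the first three summands has a singular value of at least $\delta$, and the last has the singular values $(\sqrt5\pm1)\delta/2$. The approximation $\diag(\q i,0)$ has error $\delta$. Thus
$$
\frac{\sqrt5-1}2\,\delta\le\tau_1(\q A)\le d_2(\q A,1)\le\delta .
$$
Both endpoints miss the order of the error, so the maximization over $\gamma$ in \eqref{phi} is needed.

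The last result shows that, unless P${}={}$NP, no polynomial time algorithm solves the Frobenius norm problem of \cite{SDN} exactly. It refers to the usual Turing model and is proved in the Appendix.

\begin{theorem}\label{th:hard}
Given a pure matrix $\q A$ with rational components, an integer $r$ and a rational number $\zeta$, it is NP-hard to decide whether $d_F(\q A,r)^2\le\zeta$. This holds even when $\zeta$ is the squared error of the truncated QSVD.
\end{theorem}

\section{Conclusion}\label{sec:con}

Under the purity constraint, the quantity $\max_\gamma\sigma_{4r+1}(\Phi_\gamma(\q A))$ takes over the role of $\sigma_{r+1}(\q A)$, up to an absolute constant. It leads to algorithms which keep the prescribed rank, need no starting point and have a guarantee for every input. The approximation ratio is $13$ in the spectral norm. It is polylogarithmic in $r$ in the Frobenius norm, where the exact problem is NP-hard.

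We have not optimized the constants, and the one in Lemma \ref{le:round} is large. The best constant in Theorem \ref{th:spec} is unknown. It also remains open whether a constant ratio can be achieved in the Frobenius norm in polynomial time.

\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{le:two}}:
Replace each of $Q_0,Q_1$ by a symmetric matrix at spectral distance less than $\eta/2$ from $Q_0-\frac\eta2I$ and $Q_1-\frac\eta2I$, respectively. Both forms decrease, and still $n_+(Q_t)\ge k$ on $[0,1]$. It suffices to treat the new pair. For a generic choice, $Q_0$ and $Q_1$ are invertible and $S=Q_0^{-1}Q_1$ has simple eigenvalues. Indeed, these conditions say that a certain polynomial does not vanish, and they hold at $(I,\diag(1,2,\dots))$.

The matrix $S$ is self-adjoint for the bilinear form $Q_0$. Hence the space splits into lines, for the real eigenvalues, and planes, for the conjugate pairs. These pieces are mutually orthogonal for both forms.

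On a plane, $Q_0$ is indefinite, since otherwise $S$ would have real eigenvalues there. In suitable coordinates $Q_0=2xy$ and $Q_1=ax^2+2bxy+cy^2$, and the eigenvalues are nonreal exactly when $ac<0$. By symmetry let $a>0$. Then both forms are positive at $(1,y)$ for small $y>0$. Every $Q_t$ is nondegenerate on the plane, so it has exactly one positive eigenvalue there.

Take one common positive vector from each plane, and one from each line on which both forms are positive. Suppose that $k'>0$ vectors are still missing. Lines on which both forms are negative contribute nothing to $n_+(Q_t)$. The other lines are spanned by vectors $u_i$ or $v_j$, which we normalize and order so that
$$
Q_t(u_i)=b_i-t,\qquad Q_t(v_j)=t-a_j,\qquad b_1\ge b_2\ge\cdots,\qquad a_1\le a_2\le\cdots,
$$
with all $a_j,b_i\in(0,1)$. The hypothesis becomes
$$\#\{i:b_i>t\}+\#\{j:a_j<t\}\ge k'\qquad(0\le t\le1).$$
Taking $t=0$ and $t=1$ shows that there are at least $k'$ lines of each kind. Taking $t=b_i$ shows that $a_{k'+1-i}<b_i$ for $1\le i\le k'$. Thus
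$$Q_t(u_i+v_{k'+1-i})=b_i-a_{k'+1-i}>0\qquad\text{for all }t.$$
Together with the vectors chosen before, these $k'$ vectors are mutually orthogonal and positive for both forms. \qed

\vspace{3mm}
\noindent{\bf Proof of Theorem \ref{th:hard}}:
We reduce from the NP-complete Subset Sum problem \cite{Karp}: given positive integers $a_1,\dots,a_\nu$ and $b$, decide whether $\sum_{l\in J}a_l=b$ for some set $J$.

First we encode the instance by a projection. For $1\le l\le\nu$ put
$$
\rho_l=\frac1{(l+1)^2+1},\qquad\delta_l=(l+1)\rho_l,\qquad c_l=\frac{a_l}{1-2\rho_l}.
$$
Let $D=\diag(\delta_l)$ and $b'=b+\sum_lc_l\rho_l$, and let $e\in\R^\nu$ be the vector of ones. The $\delta_l$ are distinct and positive, and $\delta_l^2=\rho_l(1-\rho_l)$. For an orthogonal projection $\q P=\q P^*=\q P^2\in\HH^{2\nu\times2\nu}$ with $\nu\times\nu$ blocks, consider the conditions
\begin{equation}\label{gadget}
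\q P_{12}=D,\qquad\re(c^T\q P_{11}e)=b'.
\end{equation}
The first gives $\q P_{11}-\q P_{11}^2=D^2$. So the Hermitian matrix $\q P_{11}$ commutes with $D^2$. It is therefore real and diagonal, with $l$-th entry $\rho_l$ or $1-\rho_l$. If $J$ is the set of indices with entry $1-\rho_l$, the second condition reads $\sum_{l\in J}a_l=b$. Conversely, a solution $J$ determines such a diagonal matrix $P_{11}$, and $\left(\begin{smallmatrix}P_{11}&D\\D&I-P_{11}\end{smallmatrix}\right)$ is a real projection of rank $\nu$ which satisfies \eqref{gadget}.

Next we construct $\q A$. Set
$$
T=\begin{pmatrix}I_\nu&0\\c^T&0\end{pmatrix},\quad S=\begin{pmatrix}0&I_\nu\\e^T&0\end{pmatrix}\in\R^{(\nu+1)\times2\nu},\qquad E=\diag(D,b'),
$$
$$
F=[I_{\nu+1},\ T,\ I_{\nu+1}],\quad G=[-\tfrac23E,\ S,\ 2(E-ST^T)],\quad\Sigma=\diag(3I_{\nu+1},2I_{2\nu},I_{\nu+1}).
$$
Then $F\Sigma G^T=0$.

In polynomial time we can find a rational matrix $F'$ of full column rank such that $\tilde F=\binom F{F'}$ satisfies $\tilde F^T\tilde F=\omega I$ for some $\omega>0$. To do so, clear denominators so that $F$ is integral. Append the identity matrix and the rows $e_i^T-(F^TF)_{ij}e_j^T$ for $i<j$, where the $e_i$ are the coordinate vectors. The Gram matrix is now diagonal and integral. Raise all its diagonal entries to the largest one by appending multiples of the $e_i^T$. This is efficient, because the binary expansion writes a positive integer as a sum of logarithmically many squares. Finally undo the scaling. In the same way we find $\tilde G=\binom G{G'}$ with $\tilde G^T\tilde G=\omega'I$.

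Label the first $\nu$ rows of $F$ by $\q i$, its last row by $\q j$, and the rows of $F'$ by $\q k$. Label the first $\nu$ rows of $G$ by $\q i$, its last row by $\q j$, and the rows of $G'$ by $1$. Let $\q U$ and $\q V$ arise from $\tilde F$ and $\tilde G$ by multiplying each row by its label. Define
$$\q A=\q U\Sigma\q V^*,\qquad r=2\nu+1,\qquad\zeta=\omega\omega'(5\nu+1).$$
An entry of $\q A$ can have a real part only if its row and column labels agree. These entries vanish because $F\Sigma G^T=0$, so $\q A$ is pure. Its nonzero singular values are the diagonal entries of $\sqrt{\omega\omega'}\,\Sigma$, and hence $\zeta$ is the squared error of the truncated QSVD.

By the equality case of the Eckart--Young theorem, a best unconstrained approximation is the projection of $\q A$ onto a dominant left singular subspace of quaternion dimension $r$. The matrices of rank at most $r$ with squared error at most $\zeta$ are therefore exactly
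$$\q X_{\q P}=\q U\bm\Sigma_{\q P}\q V^*,\qquad\bm\Sigma_{\q P}=\diag(3I_{\nu+1},2\q P,0),$$
where $\q P$ is a quaternion orthogonal projection of rank $\nu$.

It remains to decide when $\q X_{\q P}$ is pure. An entry $\q x$ of $\tilde F\bm\Sigma_{\q P}\tilde G^T$ with row label $\q u$ and column label $\q v$ gives an entry of $\q X_{\q P}$ with real part $\re(\q x\q v^*\q u)$. Also
$$
F\bm\Sigma_{\q P}G^T=2(T\q PS^T-E)=2\begin{pmatrix}\q P_{12}-D&\q P_{11}e\\c^T\q P_{12}&c^T\q P_{11}e-b'\end{pmatrix}.
$$
If $\q P$ is real and satisfies \eqref{gadget}, only the entries with equal labels matter, and $\q X_{\q P}$ is pure.

Conversely, suppose that $\q X_{\q P}$ is pure. Since $F'$ and $G'$ have full column rank, the label pairs $(\q i,1)$, $(\q k,\q i)$ and $(\q k,1)$ force the $\q i$, $\q j$ and $\q k$ components of $\q P_{12}$ to vanish, respectively. The pairs $(\q i,\q i)$ and $(\q j,\q j)$ then give \eqref{gadget}. Thus $d_F(\q A,r)^2\le\zeta$ if and only if the Subset Sum instance has a solution. \qed

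\end{document}
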